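# New Product Sales Forecasting with Any Number of Latent Clusters under Bounded Logit Assignment

Claude

*Autonomous unpublished manuscript*

**Problem definition:** A product with no sales history can be forecast by averaging the sales models of several clusters of comparable products, with weights given by a multinomial logit. The clusters are unobserved and the fitting problem is non-convex. We ask when such a forecast can be computed efficiently with an error that vanishes on new products.

**Academic / Practical Relevance:** Baardman et al. (2017) proposed this forecast and reported large gains in practice. Their analysis covers past products only, and its consistency claim fails. The global guarantees known to us for related mixture-of-experts algorithms require special feature distributions and separated or orthogonal parameters.

**Methodology:** We draw the logit slopes at random, and fit the cluster weights and cluster models by constrained least squares. Random slopes suffice because Gaussian noise on the slopes cancels in the logit. The ratio form of the forecast then makes every stationary point accurate.

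**Results:** Consider $n$ independent past products with $m$ bounded features, and sales with bounded conditional mean and variance. Let $G$ bound the Euclidean norm of the logit slopes times that of the features they act on. If the cluster models are linear and $\ell_1$-bounded, a polynomial-time algorithm has expected squared error $e^{O(G)}\sqrt{\log m/n}$. This holds for any number of clusters and any distribution of the features, with no separation. The result extends to other regression classes, given an optimization routine for the class. In high dimension, both the rate and an exponential dependence on $G$ are necessary. For $\ell_1$-bounded slopes, we attain the same rate in quasi-polynomial time. We match its exponent to first order with a statistical query lower bound, and exclude polynomial time under exponential hardness of learning with errors.

**Managerial Implications:** When cluster membership changes gradually with product features, a firm need not identify the true clusters, or their number, to forecast well. It should still let sales determine the cluster weights, because clustering on features alone can lose a power of $n$.

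**Key words:** New Products, Forecasting, Mixture of Experts, LASSO, Random Features, Computational Lower Bounds

## 1. Introduction

Firms forecast a new product by looking at comparable products launched earlier. Baardman et al. (2017) turned this practice into the cluster-while-estimate method. It groups past products while fitting a sales model $f_k$ to each group, and then trains a multinomial logit $p_k$ to assign products to groups. A new product with features $x$ receives the forecast $\sum_{k=1}^{\ell}p_k(x)f_k(x)$.

That paper aims at three conclusions. A fast local search should forecast about as well as LASSO does with a single cluster. The cluster models should be allowed to come from any regression method. The number of clusters should matter little. Its theorems do not establish these conclusions, as Section 2 explains.

We prove all three for a different local search, when the logit slopes and the features they act on are bounded in Euclidean norm. We also show what this boundedness costs and why it is needed.

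Our method does not recover the true clusters, and it fits about $\sqrt n$ clusters of its own. Its constants are large and grow exponentially with the slope bound, so the results do not cover very sharp assignments. The paper is theoretical and reports no experiments.

### 1.1. Contributions

Throughout, products are independent and identically distributed, and sales have bounded conditional mean and variance.

- **Accurate stationary points for any number of clusters:** Suppose the assignment features have Euclidean norm at most 1 and the true slopes have norm at most $G$. Let the cluster models come from a bounded convex class of Rademacher complexity $\Lambda/\sqrt n$, in the sense of Assumption 2. With $\sqrt n$ random slopes, the worst approximately stationary point of our fitting problem has expected error $e^{O(G)}\Lambda/\sqrt n$ on new products. True clusters may cross, coincide or be arbitrarily rare. If the model is misspecified, the bound increases by $e^{O(G)}$ times the approximation error (Theorem 1).

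- **Polynomial-time estimation:** Such a point is found with polynomially many calls to a linear optimization routine for a single cluster (Proposition 1). For LASSO cluster models, the error is $e^{O(G)}\sqrt{\log m/n}$ and the running time is linear in $m$. Neither depends on $\ell$ (Corollary 1).

- **Statistical optimality:** When $m$ is large relative to $n$ and $e^G$, every method has worst-case error of order at least $\min\{1,e^{G/2}\sqrt{\log m/n}\}$ (Theorem 3).

- **A gap over cluster-then-estimate:** With $m=n$, methods that form clusters from features alone and then fit linear models have worst-case error of order at least $G^{-2}n^{-24/G}$, even with two true clusters (Theorem 4). Their exponent tends to zero as $G$ grows, while ours stays at $1/2$.

- **The computational cost of sparse assignment models:** Suppose instead that features lie in $[-1,1]^m$ and slopes have $\ell_1$-norm at most a fixed $G$, with $\ell$ unrestricted. For LASSO cluster models, error $\varepsilon$ is attainable from $O(\varepsilon^{-2}\log m)$ products. The exponent of $m$ in the running time is $(\frac12+o(1))\log(1/\varepsilon)/\log\log(1/\varepsilon)$ (Corollary 2). Statistical query algorithms need the same exponent. If learning with errors is exponentially hard, no algorithm runs in polynomial time (Theorem 5).

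### 1.2. Literature Review

Our work draws on three streams of literature.

The first is clustered regression for forecasting. Clusterwise regression goes back to Späth (1979). Baardman et al. (2017) and Gitman et al. (2018) add a classifier in order to predict new observations, and Cohen et al. (2022) use clustering to pool demand data. Städler et al. (2010) analyze $\ell_1$-penalized mixtures of regressions. Cao et al. (2026) learn mixtures of many linear regressions in polynomial time, with Gaussian features and mixing weights that do not depend on the features.

The second stream studies mixtures of experts (Jacobs et al. 1991), which is the machine learning name for our forecast. Nguyen et al. (2024) and Ghosh et al. (2026) prove statistical rates close to $1/n$. These depend on the dimension and the number of experts, and do not come with an efficient algorithm.

Among algorithmic results, Makkuva et al. (2019, 2020) use Gaussian features and logit slopes orthogonal to the experts. Fruytier et al. (2025) give local guarantees for EM. Kawata et al. (2025) treat Gaussian clusters, and Liao and Kyrillidis (2026) treat orthonormal true parameters. The closest result is that of Candocia et al. (2026), who prove global convergence of over-parameterized population gradient EM for well-separated Gaussian clusters. Several of these papers recover parameters or allow sharper assignments than we do. To our knowledge, none gives a polynomial-time, minimax-rate forecast for arbitrary feature distributions, or one whose cost is independent of the number of experts. Kernel methods do allow arbitrary distributions, but their accuracy exponent deteriorates with the slope bound (Shalev-Shwartz et al. 2011). Theorem 4 shows that this is unavoidable for them.

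The third stream supplies our tools. Sampling features and reweighting them is due to Rahimi and Recht (2008), and Choromanski et al. (2021) use positive exponential features to approximate softmax attention. Optimizing over mixing weights to obtain convexity appears in Lindsay (1983) and Bach (2017). The hidden convexity of linear-fractional problems is classical (Charnes and Cooper 1962). Foster et al. (2018) derive risk bounds at stationary points from uniform convergence of gradients. Our iteration count follows the Frank–Wolfe analysis of Lacoste-Julien (2016). The new step is to combine these tools with the cancellation identity (7), which lets one random set of slopes represent any bounded logit model.

## 2. Motivation from the Existing Guarantee

Baardman et al. (2017) measure error on past products, using fitted cluster labels. Their bound for a single run has a term that does not vanish. Their Theorem 2 asserts that the global optimum has error of order $\|\beta^*\|_1\sqrt{\log(m\ell)/n}$, where $\beta^*$ stacks the true coefficients.

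This assertion is false. Take one feature equal to 1, two clusters, $\beta^*=0$ and standard normal noise. Split the products by the sign of their sales and use coefficients $\pm\sqrt{2/\pi}$. The prescribed penalty is $O(\sqrt n)$, so the objective is $(1-2/\pi+o_P(1))n$. The optimal fitted values $\hat y$ therefore satisfy

$$\|\hat y\|_2\ge\|y\|_2-\|y-\hat y\|_2\ge\big(1-\sqrt{1-2/\pi}-o_P(1)\big)\sqrt n .$$

Their mean squared error exceeds $1/7$ with probability tending to one, whereas the asserted bound is zero. The proof applies a concentration inequality for fixed labels to labels that depend on the noise. The resulting bias of hard clustering is well known (Bryant and Williamson 1978).

We therefore use no fitted labels. We fit the forecast formula directly and measure its error on a new product.

## 3. Clustered Forecasts with Random Slopes

### 3.1. Model and Assumptions

The past products $(x_i,y_i)$, $i=1,\dots,n$, and the new product $(x_0,y_0)$ are independent draws from one distribution on $\mathcal X\times\mathbb R$, where $\mathcal X\subseteq\mathbb R^m$. Write $\mu(x)=\mathbb E[y\mid x]$. The error of a forecast $F$ is

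$$\|F-\mu\|^2=\mathbb E_{x_0}\big(F(x_0)-\mu(x_0)\big)^2 .$$

This is its excess squared loss over the best possible forecast. The letters $c$ and $C$ denote positive absolute constants. Function classes are taken to be pointwise separable, so that suprema are measurable.

**ASSUMPTION 1.** *For all $x$, we have $|\mu(x)|\le1$ and $\operatorname{Var}(y\mid x)\le\sigma^2$.*

**ASSUMPTION 2.** *The cluster models belong to a convex class $\mathcal F$ of functions $\mathcal X\to[-1,1]$ that contains $0$. There is $\Lambda\ge1$ such that, for all finite sequences $x_i\in\mathcal X$ and $c_i\in\mathbb R$, and independent uniform signs $\xi_i$,*

$$\mathbb E\sup_{f\in\mathcal F}\Big(\sum_i\xi_ic_if(x_i)\Big)^2\le\Lambda^2\sum_ic_i^2 . \tag{1}$$

For example, the convex hull of $J$ functions bounded by 1 and their negatives satisfies (1) with

$$\Lambda^2=\int_0^\infty\min\{1,2Je^{-s/2}\}\,ds=2\log(2eJ),$$

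by Hoeffding's inequality. This covers LASSO and averages of bounded-depth trees on binary features. The unit ball of a reproducing kernel Hilbert space with kernel bounded by 1 has $\Lambda=1$.

Let $u=u(x)\in\mathbb R^m$ be the known vector of features used for assignment. It may be $x$ itself, or $x$ with some coordinates rescaled or set to zero. A *clustered forecast* is

$$F(x)=\sum_{k=1}^{\ell}p_k(x)f_k(x),\qquad p_k(x)=\frac{\alpha_ke^{\gamma_k^\top u}}{\sum_h\alpha_he^{\gamma_h^\top u}}, \tag{2}$$

where $f_k\in\mathcal F$ and $\alpha$ is a probability vector. For $G\ge1$, we study two classes, with no restriction on $\ell$ or $\alpha$:

- $\mathcal C_2(G)$, where $\|u\|_2\le1$ on $\mathcal X$ and $\|\gamma_k\|_2\le G$;
- $\mathcal C_1(G)$, where $\|u\|_\infty\le1$ on $\mathcal X$ and $\|\gamma_k\|_1\le G$.

Sales follow a *clustered model* if a product joins cluster $k$ with probability $p_k(x)$ and then sells $f_k(x)$ plus independent zero-mean noise. In that case $\mu$ equals (2). Our lower bounds use clustered models. Our upper bounds place no condition on sales beyond Assumption 1.

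### 3.2. Estimation on Past Products

Before seeing any data, we fix a *dictionary*. It consists of functions $\phi_1,\dots,\phi_L\ge0$, a compact convex set of weights $\Pi\subset\mathbb R_+^L$, and a set $\mathcal X_0\subseteq\mathcal X$ of *regular* products. For $\pi\in\Pi$ and $f_1,\dots,f_L\in\mathcal F$, put

$$Z=\sum_j\pi_j\phi_j,\qquad N=\sum_j\pi_j\phi_jf_j,\qquad F=N/Z .$$

In our dictionaries $Z$ is positive everywhere, so $|F|\le1$. The set $\mathcal K$ of all pairs $(N,Z)$ is convex, because $\Pi$ and $\mathcal F$ are convex.

We call the dictionary *$(\kappa,\Gamma)$-admissible* if two conditions hold:

- **(A1)** Every $(N,Z)\in\mathcal K$ satisfies $1/\kappa\le Z\le\kappa$ on $\mathcal X_0$.
- **(A2)** For all $x_i\in\mathcal X_0$ and $c_i\in\mathbb R$, both $\mathbb E\sup_{\mathcal K}|\sum_i\xi_ic_iN(x_i)|$ and $\mathbb E\sup_{\mathcal K}|\sum_i\xi_ic_iZ(x_i)|$ are at most $\kappa\Gamma(\sum_ic_i^2)^{1/2}$.

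With $I=\{i\ge1:x_i\in\mathcal X_0\}$, the estimation problem is

$$\min_{(N,Z)\in\mathcal K}\ \mathcal L(N,Z)=\frac1{2n}\sum_{i\in I}\big(y_i-F(x_i)\big)^2 . \tag{3}$$

This problem is not convex. The derivative of $F$ in the direction of another pair $(N',Z')$ is $(N'-FZ')/Z$. The largest rate of descent is therefore

$$\operatorname{gap}(N,Z)=\sup_{(N',Z')\in\mathcal K}\frac1n\sum_{i\in I}\big(y_i-F(x_i)\big)\frac{N'(x_i)-F(x_i)Z'(x_i)}{Z(x_i)} . \tag{4}$$

A solution is *$\tau$-stationary* if its gap is at most $\tau$. Every local minimum on $\mathcal K$ has gap zero. We write $\mathcal S_\tau$ for the set of forecasts given by $\tau$-stationary solutions.

For computation, we use a *single-cluster routine* that takes weights $c_i$ and returns a maximizer of $\sum_ic_if(x_i)$ over $\mathcal F$. Let $Y^2=\frac1n\sum_{i=1}^ny_i^2$ and $M=4\kappa^4(2+Y)$. The algorithm is as follows.

1. Start from any $\pi\in\Pi$, with all $f_j=0$.
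2. Repeat the following, with $r_i=(y_i-F(x_i))/Z(x_i)$ for $i\in I$.

   a. *Estimate.* For each $j$, find $f_j'\in\mathcal F$ that maximizes the score
   $$s_j=\frac1n\sum_{i\in I}r_i\phi_j(x_i)\big(f_j'(x_i)-F(x_i)\big).$$

   b. *Reweight.* Find $\pi'\in\Pi$ that maximizes $\Delta=\sum_j\pi_j's_j$.

   c. *Update.* Stop if $\Delta\le\tau$. Otherwise set $\eta=\Delta/M$, and replace each pair $(\pi_j,\pi_jf_j)$ by $(1-\eta)(\pi_j,\pi_jf_j)+\eta(\pi_j',\pi_j'f_j')$.

**PROPOSITION 1.** *Under (A1), the algorithm stops at a $\tau$-stationary solution within $1+MY^2/\tau^2$ rounds. Each round calls the single-cluster routine $L$ times.*

**Proof.** Steps 2a and 2b solve the maximization in (4), so $\Delta$ is the gap. Since $|N'-FZ'|/Z\le2\kappa^2$, we have $\Delta\le2\kappa^2(1+Y)\le M$, and the update is feasible.

Let $(N_t,Z_t)$, $0\le t\le1$, be the segment from $(N,Z)$ to $(N',Z')$, and put $F'=N'/Z'$. On regular products,

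$$\frac{dF_t}{dt}=\frac{ZZ'}{Z_t^2}(F'-F),\qquad \frac{d^2F_t}{dt^2}=-2\,\frac{Z'-Z}{Z_t}\,\frac{dF_t}{dt}.$$

These are bounded in absolute value by $2\kappa^2$ and $4\kappa^4$. The second derivative of $\mathcal L$ along the segment is thus at most $M$. Each update lowers $\mathcal L$ by at least $\eta\Delta-M\eta^2/2>\tau^2/(2M)$. The objective is nonnegative and starts at no more than $Y^2/2$, which gives the count. $\square$

### 3.3. Error on New Products

We first show that every stationary solution competes with any fixed feasible solution.

**LEMMA 1.** *Suppose Assumption 1 holds and the dictionary is $(\kappa,\Gamma)$-admissible. Fix $(N^\circ,Z^\circ)\in\mathcal K$, and put $F^\circ=N^\circ/Z^\circ$. Write $\|f\|_0^2=\mathbb E[f(x_0)^2\,\mathbb 1(x_0\in\mathcal X_0)]$. Then*

$$\mathbb E\sup_{F\in\mathcal S_\tau}\|F-\mu\|_0^2\le\kappa^4\|F^\circ-\mu\|_0^2+2\kappa^2\tau+\frac{68\kappa^6(2+\sigma)\Gamma}{\sqrt n}.$$

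**Proof.** We test stationarity in the direction of $(N^\circ,Z^\circ)$, and then control the sampling error of this test.

(Step 1) For $(N,Z)\in\mathcal K$, define

$$h_{N,Z}(x,y)=\mathbb 1(x\in\mathcal X_0)\,\frac{Z^\circ}{Z}\,(y-F)(F^\circ-F).$$

Since $N^\circ-FZ^\circ=Z^\circ(F^\circ-F)$, the sample mean of $h_{N,Z}$ is at most $\operatorname{gap}(N,Z)$. In its expectation we may replace $y$ by $\mu$. We also have

$$2(\mu-F)(F^\circ-F)\ge(F-\mu)^2-(F^\circ-\mu)^2,$$

and $\kappa^{-2}\le Z^\circ/Z\le\kappa^2$ on $\mathcal X_0$. Hence

$$2\,\mathbb Eh_{N,Z}\ge\kappa^{-2}\|F-\mu\|_0^2-\kappa^2\|F^\circ-\mu\|_0^2 .$$

Let $U$ be the supremum over $\mathcal K$ of the expectation of $h_{N,Z}$ minus its sample mean. Every $F\in\mathcal S_\tau$ then satisfies

$$\|F-\mu\|_0^2\le\kappa^4\|F^\circ-\mu\|_0^2+2\kappa^2(\tau+U). \tag{5}$$

(Step 2) By symmetrization,

$$\mathbb EU\le\frac2n\,\mathbb E\sup_{\mathcal K}\sum_{i\in I}\xi_ih_{N,Z}(x_i,y_i).$$

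Fix $(x,y)$, and view $h$ as a function of two numbers $(N,Z)$ on the convex set $\{|N|\le Z,\ 1/\kappa\le Z\le\kappa\}$. With $\psi(F)=(y-F)(F^\circ-F)$,

$$\partial_Nh=\frac{Z^\circ\psi'(F)}{Z^2},\qquad \partial_Zh=-\frac{Z^\circ\big(F\psi'(F)+\psi(F)\big)}{Z^2}.$$

We have $|\psi|\le2(1+|y|)$ and $|\psi'|\le3(1+|y|)$. The $i$th summand is therefore Lipschitz with constant $c_i=6\kappa^3(1+|y_i|)$.

We now use the vector contraction inequality of Maurer (2016). It states that if real functions $a_i$ and vector functions $b_i$ satisfy $a_i(s)-a_i(s')\le\|b_i(s)-b_i(s')\|_2$ for all $s,s'$, then

$$\mathbb E\sup_s\sum_i\xi_ia_i(s)\le\sqrt2\,\mathbb E\sup_s\sum_{i,q}\xi_{iq}b_i(s)_q ,$$

where the $\xi_{iq}$ are independent signs. Apply it conditionally on the sample, with $b_i=c_i(N(x_i),Z(x_i))$. By (A2),

$$\mathbb EU\le\frac{4\sqrt2\,\kappa\Gamma}{n}\,\mathbb E\Big(\sum_ic_i^2\Big)^{1/2}\le\frac{34\kappa^4(2+\sigma)\Gamma}{\sqrt n}.$$

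The last step uses $\mathbb E(1+|y|)^2\le(2+\sigma)^2$. Substituting into (5) completes the proof. $\square$

It remains to find a small dictionary that contains a good $F^\circ$, although the true slopes are unknown. Draw $g_1,\dots,g_L$ independently from $\mathcal N(0,GI_m)$, and set

$$\begin{gathered}\phi_j(x)=e^{g_j^\top u},\qquad \Pi=\Big\{\pi\ge0:\ \sum_j\pi_j=1,\ L\sum_j\pi_j^2\le8e^G\Big\},\\ \mathcal X_0=\Big\{x:\ \tfrac1L\sum_j\phi_j(x)^2\le2e^{2G}\ \text{ and }\ \tfrac1L\sum_j\phi_j(x)^{-2}\le2e^{2G}\Big\}.\end{gathered} \tag{6}$$

Every fitted forecast then has the form (2), with $L$ clusters. In high dimension, the $g_j$ are typically far from every true slope. The next lemma shows that they represent the true forecast nonetheless.

**LEMMA 2.** *Suppose Assumption 2 holds and $\|u\|_2\le1$.*

1. *The dictionary (6) is $(\kappa,\Lambda)$-admissible with $\kappa=4e^{3G/2}$.*
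2. *Each fixed $x$ is irregular with probability at most $2e^{4G}/L$.*
3. *For each $F^*\in\mathcal C_2(G)$, there is an event $\mathcal E$ depending only on the slopes $g_j$, with $\mathbb P(\mathcal E^c)\le5e^{4G}/L$. On $\mathcal E$ there is a feasible $F^\circ$, determined by $F^*$ and the slopes, such that $\mathbb E[\mathbb 1_{\mathcal E}\|F^\circ-F^*\|_0^2]\le256e^{10G}/L$.*

**Proof.** We prove the three statements in order.

1. On $\mathcal X_0$, the Cauchy–Schwarz inequality gives $Z\le(8e^G\cdot2e^{2G})^{1/2}=\kappa$. Combined with Jensen's inequality, it gives $1/Z\le\sum_j\pi_j/\phi_j\le\kappa$.

   For (A2), let $S_j=\sup_{f\in\mathcal F}|\sum_i\xi_ic_i\phi_j(x_i)f(x_i)|$. Then
   $$\sup_{\mathcal K}\Big|\sum_i\xi_ic_iN(x_i)\Big|\le\sup_{\pi\in\Pi}\sum_j\pi_jS_j\le\Big(\frac{8e^G}L\sum_jS_j^2\Big)^{1/2}.$$
   By (1) and regularity, $\frac1L\sum_j\mathbb ES_j^2\le2e^{2G}\Lambda^2\sum_ic_i^2$. This proves the bound for $N$. The same argument with the single function $f=1$ proves it for $Z$.

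2. We have $\mathbb E\phi_j^{\pm2}\le e^{2G}$ and $\mathbb E\phi_j^{\pm4}\le e^{8G}$. Apply Chebyshev's inequality to each of the two averages.

3. Let $F^*$ have parameters $(\alpha_k,\gamma_k,f_k)$. The density of $\mathcal N(\gamma_k,GI_m)$ with respect to $\mathcal N(0,GI_m)$ is
   $$\rho_k(g)=\exp\Big(\frac{\gamma_k^\top g}{G}-\frac{\|\gamma_k\|_2^2}{2G}\Big).$$
   Define
   $$\omega(g)=\sum_k\alpha_k\rho_k(g),\qquad f_g=\sum_k\frac{\alpha_k\rho_k(g)}{\omega(g)}f_k\in\mathcal F .$$
   For $g\sim\mathcal N(0,GI_m)$,
   $$\mathbb E\big[\rho_k(g)e^{g^\top u}\big]=e^{\gamma_k^\top u}\,e^{G\|u\|_2^2/2}.$$
   The second factor is the same for every cluster, so it cancels in the logit. For every $x$, this gives
   $$\mathbb E\Big[\omega(g)\,e^{g^\top u}\big(f_g(x)-F^*(x)\big)\Big]=0. \tag{7}$$

   For $t\ge1$, we have $\mathbb E\rho_k^t\le e^{t(t-1)G/2}$. Thus $\mathbb E\omega=1$, and Jensen's inequality gives $\mathbb E\omega^2\le e^G$ and $\mathbb E\omega^4\le e^{6G}$. None of these bounds involves $\ell$.

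   Put $\bar\omega=\frac1L\sum_j\omega(g_j)$. Let $\mathcal E$ be the event that $\bar\omega\ge1/2$ and $\frac1L\sum_j\omega(g_j)^2\le2e^G$. Chebyshev's inequality gives $\mathbb P(\mathcal E^c)\le(4e^G+e^{4G})/L$.

   On $\mathcal E$, the weights $\pi_j^\circ=\omega(g_j)/(L\bar\omega)$ belong to $\Pi$. Use them with the cluster models $f_{g_j}$. For regular $x$, we have $\bar\omega Z^\circ(x)\ge1/(2\kappa)$, and so
   $$|F^\circ(x)-F^*(x)|\le2\kappa\,\Big|\frac1L\sum_j\omega(g_j)\phi_j(x)\big(f_{g_j}(x)-F^*(x)\big)\Big| .$$
   The summands are independent and have mean zero by (7). Each has second moment at most $4(\mathbb E\omega^4\,\mathbb E\phi_j^4)^{1/2}\le4e^{7G}$. The right side therefore has unconditional second moment at most $16\kappa^2e^{7G}/L=256e^{10G}/L$. Integrate over $x$. $\square$

We can now state the main result.

**THEOREM 1.** *Suppose Assumptions 1 and 2 hold and $\|u\|_2\le1$. For every $G\ge1$, $L\ge1$ and $\tau>0$, problem (3) with the dictionary (6) satisfies*

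$$\mathbb E\sup_{F\in\mathcal S_\tau}\|F-\mu\|^2\le Ce^{16G}\Big(\inf_{F^*\in\mathcal C_2(G)}\|F^*-\mu\|^2+\frac{(1+\sigma)\Lambda}{\sqrt n}+\frac1L+\tau\Big).$$

*The expectation is over the past products and the random slopes.*

**Proof.** Fix $F^*\in\mathcal C_2(G)$, and take $\mathcal E$ and $F^\circ$ from Lemma 2. Squared errors are at most 4. The event $\mathcal E^c$ and the irregular new products therefore contribute at most $28e^{4G}/L$.

On $\mathcal E$, condition on the slopes and apply Lemma 1. Then use

$$\|F^\circ-\mu\|_0^2\le2\|F^*-\mu\|^2+2\|F^\circ-F^*\|_0^2$$

and average over the slopes. The total is at most

$$2\kappa^4\Big(\|F^*-\mu\|^2+\frac{256e^{10G}}L\Big)+2\kappa^2\tau+\frac{68\kappa^6(2+\sigma)\Lambda}{\sqrt n}+\frac{28e^{4G}}L .$$

Substitute $\kappa=4e^{3G/2}$ and take the infimum over $F^*$. $\square$

Because the supremum is inside the expectation, the guarantee applies to any optimizer that reaches a small gap. Restarts are unnecessary. The number of true clusters, their sizes and the distances between them do not enter the bound.

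The argument also covers other assignment models, provided they act on noisy features. Suppose a product joins cluster $k(u+\zeta)$, where $k(\cdot)$ is any measurable classifier and $\zeta\sim\mathcal N(0,I_m/G)$ is independent noise. Then (7) holds with $\omega=1$ and $f_g=f_{k(g/G)}$. The resulting forecasts can therefore be added to $\mathcal C_2(G)$ in Theorem 1.

## 4. Application to LASSO Regression

From here on, $\mathcal X\subseteq[-1,1]^m$, and one feature may be a constant. The *LASSO class* is $\mathcal F=\{x\mapsto\beta^\top x:\|\beta\|_1\le1\}$. It has $\Lambda^2=2\log(2em)$.

**COROLLARY 1.** *Suppose Assumption 1 holds and $\mu\in\mathcal C_2(G)$ for the LASSO class. With $L=\lceil\sqrt n\rceil$ and $\tau=n^{-1/2}$, the algorithm returns a forecast $\hat F$ of the form (2) with*

$$\mathbb E\|\hat F-\mu\|^2\le Ce^{16G}(1+\sigma)\sqrt{\frac{\log(2m)}n}.$$

*It uses $O(e^{6G}(1+Y)^3n^{5/2}m)$ operations on real numbers, counting each exponential, square root and Gaussian draw as one operation.*

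**Proof.** The error bound follows from Theorem 1. The single-cluster routine finds the coordinate of $\sum_ic_ix_i$ that is largest in absolute value, in time $O(nm)$.

Step 2b maximizes a linear function over the intersection of a simplex and a ball. By the optimality conditions, some solution is either uniform on the largest scores or proportional to $(s_j-t)_+$ for a threshold $t$. It is found by sorting the scores and solving a quadratic equation on each interval between them. A round therefore costs $O(Lnm)$, and Proposition 1 bounds the number of rounds. $\square$

The Euclidean condition suits categorical product data. If a product has $q$ attributes coded by indicator variables, then $u=x/\sqrt q$ has norm one, however many brands or colors there are.

With many dense features, it is more natural to bound the slopes in $\ell_1$-norm. This calls for a different dictionary. For $t\ge0$, let $\Phi_t$ list the $(2m)^t$ ordered products of $t$ factors of the form $1\pm u_a$, where $1\le a\le m$. Put $\theta_t=e^{-G}G^t/t!$. The *degree-$d$ dictionary* consists of $\Phi_0,\dots,\Phi_d$. Its weights are nonnegative and sum to $\theta_t$ on each $\Phi_t$, and every product is regular.

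**THEOREM 2.** *Suppose Assumptions 1 and 2 hold, for any class $\mathcal F$, and $\|u\|_\infty\le1$. For every $G\ge1$, $d\ge1$ and $\tau>0$, problem (3) with the degree-$d$ dictionary satisfies*

$$\mathbb E\sup_{F\in\mathcal S_\tau}\|F-\mu\|^2\le Ce^{8G}\bigg(\inf_{F^*\in\mathcal C_1(G)}\|F^*-\mu\|^2+(1+\sigma)\frac{\Lambda+\sqrt{\log(2m)}}{\sqrt n}+\Big(\frac{(2G)^{d+1}}{(d+1)!}\Big)^2+\tau\bigg).$$

**Proof.** We check admissibility and then construct $F^\circ$.

(Step 1) Functions in $\Phi_t$ take values in $[0,2^t]$, and $\Phi_0$ consists of the constant 1. Hence

$$e^{-G}=\theta_0\le Z\le\sum_t\theta_t2^t\le e^G,$$

which is (A1) with $\kappa=e^G$.

For (A2), normalize so that $\sum_ic_i^2=1$. For $\phi\in\Phi_t$, let $S_\phi=\sup_f|\sum_i\xi_ic_i\phi(x_i)f(x_i)|$. Inequality (1) gives $\mathbb ES_\phi\le2^t\Lambda$. Changing $\xi_i$ changes $S_\phi$ by at most $2^{t+1}|c_i|$. By the bounded differences inequality, $S_\phi-\mathbb ES_\phi$ is sub-Gaussian with variance proxy $4^t$. Therefore

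$$\mathbb E\sup_{\mathcal K}\Big|\sum_i\xi_ic_iN(x_i)\Big|\le\sum_{t\le d}\theta_t\,\mathbb E\max_{\phi\in\Phi_t}S_\phi\le\sum_{t\ge0}\theta_t2^t\Big(\Lambda+\sqrt{2t\log(2m)}\Big).$$

The numbers $e^{-G}\theta_t2^t$ form a Poisson distribution with mean $2G$. The last sum is thus at most $e^G\Gamma$, where $\Gamma=\Lambda+2\sqrt{G\log(2m)}$. Taking $f=1$ gives the same bound for $Z$.

(Step 2) Fix $F^*\in\mathcal C_1(G)$. Write $\gamma_k^\top u=Gv_k$, where $v_k$ is a convex combination of the $2m$ functions $\pm u_a$. Then

$$e^{\gamma_k^\top u}=\sum_{t\ge0}\theta_t(1+v_k)^t=\sum_{t\ge0}\theta_t\sum_{\phi\in\Phi_t}w_{k\phi}\,\phi ,$$

where $(w_{k\phi})_{\phi\in\Phi_t}$ is a probability vector for each $k$ and $t$.

For $\phi\in\Phi_t$ with $t\le d$, set

$$\pi^\circ_\phi=\theta_t\sum_k\alpha_kw_{k\phi},\qquad \pi^\circ_\phi f^\circ_\phi=\theta_t\sum_k\alpha_kw_{k\phi}f_k .$$

This solution is feasible. We have $F^*=(N^\circ+R')/(Z^\circ+R)$, where the omitted terms satisfy

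$$|R'|\le R\le\sum_{t>d}\theta_t2^t\le e^G\frac{(2G)^{d+1}}{(d+1)!}.$$

It follows that

$$|F^*-F^\circ|=\frac{|R'-F^\circ R|}{Z^\circ+R}\le2e^{2G}\frac{(2G)^{d+1}}{(d+1)!}.$$

Apply Lemma 1 and take the infimum over $F^*$. $\square$

To express the running time, define

$$d_\varepsilon=\frac{\log(1/\varepsilon)}{2\log\log(1/\varepsilon)} .$$

**COROLLARY 2.** *Fix $G$ and $\sigma$. Suppose Assumption 1 holds and $\mu\in\mathcal C_1(G)$ for the LASSO class. Expected error at most $\varepsilon$ is attained from $n=O(\varepsilon^{-2}\log(2m))$ past products, in time $m^{(1+o(1))d_\varepsilon}\operatorname{poly}(n,Y)$. The $o(1)$ term tends to zero as $\varepsilon\to0$.*

**Proof.** The third term in Theorem 2 is $d^{-(2+o(1))d}$, so $d=(1+o(1))d_\varepsilon$ suffices. Take $\tau$ proportional to $\varepsilon$. The dictionary has at most $2(2m)^d$ members, and step 2b selects the highest score in each $\Phi_t$. Proposition 1 gives the time bound. $\square$

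Under the two norms, the number of products needed is of the same order, while the running times differ. Section 5.3 shows that this difference is not an artifact of our method.

## 5. Benchmarks and Limits

We compare our guarantees with three benchmarks: all estimators, cluster-then-estimate methods, and efficient algorithms. Every construction is a clustered model whose cluster models lie in the LASSO class.

### 5.1. The Best Possible Estimator

An assignment model with slope bound $G$ can hold about $e^G$ separate regression problems. We combine this observation with a Fano argument for $\ell_1$-balls, in the spirit of Raskutti et al. (2011). Ghosh et al. (2026) use a similar division into groups.

**THEOREM 3.** *Let $G\ge1$ and $m\ge\max\{256,16n,2e^G\}$. For every estimator $\hat F$, there is a clustered model with standard normal noise and $\mu\in\mathcal C_1(G)\cap\mathcal C_2(G)$ for which*

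$$\mathbb E\|\hat F-\mu\|^2\ge c\,\min\Big\{1,\ e^{G/2}\sqrt{\frac{\log m}n}\Big\}.$$

*This remains true if the estimator is given the clusters of the past products.*

**Proof.** We construct a family of models and then bound the information in the sample.

(Step 1) Put $K=\lfloor e^G\rfloor$, $B=\lfloor\sqrt m\rfloor$ and $s=\lceil\sqrt{2n/(K\log B)}\,\rceil$. Then $s\le2\sqrt n$, so $K+sB\le m$.

The first $K$ features form a uniformly random basis vector $e_k$, and only they enter $u$. The next $sB$ features form a vector $v$ of independent signs, divided into $s$ blocks of size $B$. The remaining features are zero.

For each $k$, let $\beta_k$ equal $1/s$ at one position in each block and zero elsewhere. Choose these $Ks$ positions independently and uniformly. Use $2K$ clusters with equal $\alpha$, slopes $\pm Ge_k$ and corresponding models $\pm\beta_k^\top v$. At $u=e_k$ the other pairs cancel, and

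$$\mu=a\,\beta_k^\top v,\qquad a=\frac{e^G-e^{-G}}{e^G+e^{-G}+2K-2}\ge\frac14 .$$

(Step 2) Define $\hat\beta_k=a^{-1}\mathbb E_v[v\,\hat F(e_k,v)]$. Bessel's inequality gives

$$\|\hat F-\mu\|^2\ge\frac{a^2}K\sum_k\|\hat\beta_k-\beta_k\|_2^2 .$$

Guess each position by choosing the candidate nearest to the corresponding block of $\hat\beta_k$. A wrong guess implies a squared error of at least $1/(2s^2)$ in that block.

Fix one block of one $\beta_k$, and condition on all other positions. A product belongs to the $k$th pair of clusters with probability $1/K$. Even with cluster labels, the Kullback–Leibler divergence to the model in which this block is zero is $n/(2Ks^2)\le\frac14\log B$. Since $B\ge16$, Fano's inequality shows that the guess is wrong with probability at least $1/2$.

The average error over the family is therefore at least $a^2/(4s)$. The result follows from $K\ge e^G/2$ and $\log B\ge\frac13\log m$. $\square$

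For fixed $G$, the rates in Section 4 are thus minimax optimal in this regime. Moreover, no bound that is independent of $\ell$ can avoid an exponential factor in $G$. We do not determine the best constant in that exponent.

### 5.2. Cluster-then-Estimate

Baardman et al. (2017) find empirically that clustering on features first forecasts poorly. The next result gives a worst-case counterpart.

Call a method *$D$-dimensional* if its forecast lies in a linear space of dimension at most $D$ that is chosen without looking at sales. The space may depend on the past features and on random draws. Cluster-then-estimate with at most $n$ clusters and linear cluster models is $nm$-dimensional, however the models are fitted. Averages over nearest comparables and kernel ridge regression are $n$-dimensional, when the neighborhoods and the kernel are chosen without sales.

**THEOREM 4.** *Let $G\ge1$, $D\ge1$ and $m>2\lceil\log_2(2D)\rceil$. For every $D$-dimensional method, there is a clustered model in $\mathcal C_2(G)$, with two clusters and constant cluster models $\pm1$, for which*

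$$\mathbb E\|\hat F-\mu\|^2\ge c\,G^{-2}D^{-12/G}.$$

**Proof.** We find many models with sizable orthogonal components, and then count dimensions as in Barron (1993).

(Step 1) Put $r=\lceil\log_2(2D)\rceil$. Let the first $2r$ features be independent signs, and let $u$ consist of these features divided by $\sqrt{2r}$. The remaining features equal 1.

For an $r$-element set $S\subset\{1,\dots,2r\}$, write $\chi_S=\prod_{a\in S}x_a$ and $T_S=\sum_{a\in S}x_a$. Use slopes $\pm G\mathbf 1_S/\sqrt r$ and weights proportional to $e^{\pm b}$. Then

$$\mu_S=\tanh(hT_S+b),\qquad h=\frac G{\sqrt2\,r}.$$

Let $q(b)=\mathbb E[\chi_S\mu_S]$, which does not depend on $S$. Since $\mathbb E\chi_S=0$, we have $|q(b)|\le2e^{-2(|b|-hr)}$ for $|b|\ge hr$.

The Fourier transform of $\tanh'$ at frequency $t$ is $\pi t/\sinh(\pi t/2)$. Also, $\mathbb E[\chi_Se^{\mathrm ithT_S}]=(\mathrm i\sin th)^r$. Transforming $q'$ and integrating by parts gives, for $t>0$,

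$$\Big|\int q(b)e^{-\mathrm itb}\,db\Big|=\frac{\pi|\sin th|^r}{\sinh(\pi t/2)} .$$

Take $t=\pi/(2h)$, and put $A=\pi^2/(4h)\le3.5\,r/G$. Then $\int|q|\ge2\pi e^{-A}$. The region $|b|>hr+A/2$ contributes at most $2e^{-A}$ to this integral. Hence some $b$ satisfies

$$|q(b)|\ge\frac{4e^{-A}}{\sqrt2\,G+A}\ge\frac{0.4}G\,e^{-4r/G}.$$

The last step uses $\sqrt2\,G+A\le7\sqrt2\,Ge^{A/7}$. Fix this $b$.

(Step 2) Let $P$ be the orthogonal projection onto the span of the $\chi_S$ with $|S|=r$. Since $\mu_S$ depends only on the coordinates in $S$, we have $P\mu_S=q(b)\chi_S$. For any space $V$ of dimension at most $D$,

$$\operatorname{dist}(\mu_S,V)^2\ge q(b)^2\operatorname{dist}(\chi_S,PV)^2 .$$

The $\chi_S$ are orthonormal, and there are $\binom{2r}r\ge2D$ of them. The average of the right side over $S$ is thus at least $q(b)^2/2$.

The distribution of the method's space does not depend on $S$, so some $S$ has expected error at least $q(b)^2/2$. Finally, $r\le\log_2D+2$ gives $e^{-8r/G}\ge e^{-16}D^{-12/G}$. $\square$

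For $m=n$ large, cluster-then-estimate thus has worst-case error at least $cG^{-2}n^{-24/G}$. For each fixed $G>48$, this is slower than Corollary 1 by a power of $n$. The same bound applies to our own method if the weights $\pi$ are frozen. The reweighting step, which is what makes (3) non-convex, is therefore necessary for its rate.

### 5.3. Efficient Algorithms with Sparse Assignment Models

Slopes of small $\ell_1$-norm can encode an arbitrary function of a few features.

**LEMMA 3.** *Let $u=x\in\{-1,1\}^m$, with one constant feature. Let $H$ be a $\pm1$-valued function of $r$ of the other features. There is a clustered model in $\mathcal C_1(1)$, with at most $2^{r+1}$ clusters and constant cluster models $\pm1$, such that $\mu=(2r)^{-r}H$.*

**Proof.** Index the relevant features by $1,\dots,r$, and put $\lambda=1/(2r)$. For $s\in\{-1,1\}^r$, define

$$w(s)=2^{-r}\sum_{z\in\{-1,1\}^r}H(z)\prod_{a=1}^r(\lambda+s_az_a).$$

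Since $|\lambda+1|+|\lambda-1|=2$, we have $|w(s)|\le1$.

For each $s$, create two clusters with models $\pm1$ and weights proportional to $1\pm w(s)$. Give both the slope $\operatorname{artanh}(\lambda)\,s$, whose $\ell_1$-norm is at most 1. The total probability of this pair is $\prod_a(1+\lambda s_ax_a)/2$. Given $x$, the coordinates of $s$ are therefore independent with means $\lambda x_a$. It follows that

$$\mu(x)=\mathbb E[w(s)\mid x]=2^{-r}\sum_zH(z)\prod_a\lambda(1+x_az_a)=\lambda^rH(x).\qquad\square$$

We use two notions of hardness. A *statistical query algorithm* (Kearns 1998) accesses the data only by requesting expectations of functions of $(x,y)$ with values in $[-1,1]$. Each answer may be off by a tolerance $\nu$. This models methods based on sample averages, such as gradient methods and moment methods. For the LASSO class, our algorithm also uses the data only through sample averages.

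The second notion is *exponential hardness of learning with errors*, in the form used by Vardi (2026). It says that no $2^{o(q)}$-time algorithm solves the decision problem in dimension $q$ with advantage above $1/10$. The modulus is $q^2$, the error width is a sufficiently large multiple of $\sqrt q$, and there are $\Theta(q\log q)$ samples.

Under this assumption, Vardi (2026, Theorem 3.1(i)) proves the following. Let $r(m)=\omega(\log\log m\cdot\log\log\log m)$ be efficiently computable. Then no polynomial-time algorithm learns all Boolean functions of $r(m)$ out of $m$ variables, under every input distribution, to error $1/10$ with probability $9/10$. This holds for arbitrary efficiently evaluable hypotheses.

**THEOREM 5.** *Consider clustered models in $\mathcal C_1(1)$ with constant cluster models $\pm1$ and no additive noise.*

1. *Let $1\le r<m$. Suppose a statistical query algorithm with tolerance $\nu$ has error below $\frac12(2r)^{-2r}$ with probability at least $1/2$, on every such model with at most $2^{r+1}$ clusters. Then its worst-case number of queries is at least $\nu^2\big(\frac12\binom{m-1}r-1\big)$.*
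2. *Under exponential hardness of learning with errors, no algorithm attains expected error $\varepsilon$ on all such models with training and evaluation time polynomial in $m$ and $1/\varepsilon$.*

**Proof.** In the models of Lemma 3, $y=\pm1$ and $\mathbb E[y\mid x]=\delta H(x)$, where $\delta=(2r)^{-r}$.

1. We use the parity argument of Blum et al. (1994). Let the $m-1$ non-constant features be independent signs, and let $H=\chi_S$ with $|S|=r$. In the null model, $y$ is an independent sign. The expectation of a query $\varphi$ differs from its null value by
   $$\delta\,\mathbb E\Big[\chi_S(x)\,\frac{\varphi(x,1)-\varphi(x,-1)}2\Big].$$
   By Parseval's identity, this exceeds $\nu$ in absolute value for at most $\nu^{-2}$ sets $S$.

   Answer with the null value whenever it is within tolerance, and fix the algorithm's random choices. With $Q$ queries, the output is the same for all but $Q\nu^{-2}$ sets. The functions $\delta\chi_S$ are at mutual distance $\sqrt2\,\delta$, so this common output has error below $\delta^2/2$ for at most one set. Averaging over $S$ and the random choices gives $Q\nu^{-2}+1\ge\frac12\binom{m-1}r$.

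2. Take $r=\lceil\log_2\log_2m\rceil^2$ and $\varepsilon=\delta^2/100$, so that $1/\varepsilon=m^{o(1)}$. Given an example $(x,H(x))$, append a constant feature and draw $y=\pm1$ with mean $\delta H(x)$. By Lemma 3, the result is a sample from an allowed clustered model, whatever the distribution of $x$.

   Run the supposed algorithm on these samples. Wherever the sign of $\hat F(x)$ differs from $H(x)$, the squared error is at least $\delta^2$. The sign of $\hat F$ therefore has expected classification error at most $1/100$. By Markov's inequality, its error is at most $1/10$ with probability at least $9/10$. The procedure runs in polynomial time, which contradicts Vardi's theorem. $\square$

For a target error $\varepsilon$, part 1 applies with $r=(1+o(1))d_\varepsilon$. For small fixed $\varepsilon$, large $m$ and tolerance at least $m^{-C}$, it requires $m^{(1-o(1))d_\varepsilon}$ queries. This is the exponent of Corollary 2, including its leading constant.

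## 6. Conclusion

When logit slopes and assignment features are bounded in Euclidean norm, forecasting with any number of latent clusters reduces to repeated single-cluster fits. Random slopes supply the clusters, sales determine their weights, and every approximately stationary point is accurate. For LASSO cluster models and a fixed slope bound, the method runs in polynomial time and attains the high-dimensional minimax rate. With $\ell_1$-bounded slopes the same rate is attainable, but polynomial time is excluded for statistical query algorithms and under a lattice assumption.

Two questions remain open. Our computational lower bounds let the number of clusters grow with the accuracy, so they do not settle the case of a fixed number of unseparated clusters with $\ell_1$-bounded slopes. The gap between $e^{G/2}$ and $e^{16G}$ is also wide, and narrowing it would help determine whether the method is useful at the sample sizes that firms have.
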